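# The Complexity of Sensitivity Analysis in Convex Quadratic Multiobjective Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tanino estimated the contingent derivative of the perturbation map from inside, and asked when the estimate is exact and when the map is Lipschitz continuous. We prove lower bounds for both questions. We consider Pareto minimization of strongly convex quadratic objectives under convex quadratic constraints, with the Slater condition, right-hand side perturbations, and a properly minimal nominal point. For two objectives, exactness in a given direction and local Lipschitz continuity are each complete for the universal theory of the reals, while membership in the contingent derivative is complete for the existential theory. Moreover, along an affine family of directions indexed by a cube, the error of the estimate can be any nonnegative Lipschitz semialgebraic function. If the constraints are bounds on the variables, exactness in a given direction is decidable in polynomial time for two objectives and is coNP-hard for three.

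**Key Words.** Multiobjective programming, perturbation maps, contingent derivatives, Lipschitz continuity, existential theory of the reals.

## 1. Introduction

For a scalar convex program satisfying the Slater condition, first-order sensitivity to the right-hand side is a simple matter. The optimal value is locally Lipschitz, and its derivative in any direction is the value of a linear program.

With several objectives, the optimal value is replaced by the perturbation map $W(u)=\operatorname{Min}Y(u)$, where $Y(u)$ is the feasible set in the objective space. Under mild assumptions, Tanino (Ref. 1, Theorem 3.2) proved that the contingent derivatives at a properly minimal point satisfy
$$\operatorname{Min}DY(u)\subset DW(u).\tag{1}$$
He left open the converse inclusion, and with it the complete description of $DW$, as well as the Lipschitz continuity of $W$.

Sufficient conditions for equality were later found by Tanino (Ref. 2) and Shi (Refs. 3–4). More recent exact formulas rest on uniform proper efficiency (Refs. 5–6). For Lipschitz and Hölder estimates, see Bednarczuk (Ref. 7) and, in the linear case, Cánovas *et al.* (Ref. 8).

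We show how far such results can go. Consider two strongly convex quadratic objectives and convex quadratic constraints with a Slater point. The left-hand side of (1) is then given by linear programming. Nevertheless, deciding whether (1) is strict for a given $u$ is exactly as hard as deciding whether an arbitrary system of polynomial equations has a real solution. The same holds for deciding whether $W$ fails to be locally Lipschitz. Thus, unless P = NP, neither question has a necessary and sufficient condition that can be tested in polynomial time. Unless NP = coNP, neither equality nor Lipschitz continuity always has a short certificate.

We know of no earlier complexity lower bound for these questions. The closest results are the following.

- Robinson (Ref. 9) showed that the solution of a strongly convex program need not be locally Lipschitz when the multipliers are not unique.
- Li *et al.* (Ref. 10) proved that Lipschitz constants of multiparametric quadratic programs are hard to approximate. This concerns the size of the constant, whereas we ask whether it is finite.
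- Bürgisser and Cucker (Ref. 11) classified closure and continuity problems for general semialgebraic objects, with no convexity.
- Bolte *et al.* (Ref. 12) proved hardness and representation theorems for polynomial bilevel programs, and Sugishita and Carvalho (Ref. 13) proved hardness for bilevel linear programs with one upper-level variable. These concern global optimization rather than a derivative at a known solution of a convex problem.

Section 2 describes $DW$ for quadratic problems. Sections 3 and 4 determine the complexity of the converse inclusion and of Lipschitz continuity. Section 5 gives a result independent of complexity assumptions, characterizing the continuous functions that occur as the error in (1). Section 6 treats bound constraints.

## 2. Perturbation Maps of Convex Quadratic Problems

Throughout, $P=R^p_+$, Min refers to $P$, $|\cdot|$ is the Euclidean norm, $a_+$ is the componentwise positive part of $a$, and $I=[-1,1]$. For $f:R^n\to R^p$ and $g:R^n\to R^m$, put
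$$X(u)=\{x\mid g(x)\le u\},\qquad Y(u)=f(X(u)),\qquad W(u)=\operatorname{Min}Y(u).$$

**Definition 2.1.** The problem $(f,g)$ belongs to the class $\mathcal Q_p$ if:

(i) every $f_i$ is a strongly convex quadratic function, and every $g_j$ is a convex quadratic or affine function;

(ii) $X(0)$ is bounded and contains a point at which $g<0$;

(iii) $0\in X(0)$, $f(0)=0$, and $0$ minimizes $\langle\mu,f\rangle$ on $X(0)$ for some $\mu>0$.

All derivatives are taken at the origin. Thus, $y\in DW(u)$ means that $h_ky^k\in W(h_ku^k)$ for some $h_k\downarrow0$, $u^k\to u$, and $y^k\to y$. Lipschitz and Hölder continuity of $W$ refer to the Hausdorff distance on some neighborhood of $u=0$.

**Remark 2.1.** These problems satisfy parts (i)–(iv) of Assumption 5.1 in Ref. 1. By Lemmas 4.1 and 5.2 and Theorem 3.2 of that paper, (1) holds for them. Part (v) of that assumption cannot be added, since it forbids the nonzero Kuhn–Tucker multiplier that proper minimality provides. We do not use it.

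Let $J=\{j\mid g_j(0)=0\}$, let $G$ have rows $G_j=\nabla g_j(0)$, $j\in J$, and put
$$c_i=\nabla f_i(0),\qquad L(u)=\{\nabla f(0)x\mid Gx\le u_J\}.$$

**Lemma 2.1.** In $\mathcal Q_p$, we have $D(Y+P)(u)=L(u)+P$ and $\operatorname{Min}DY(u)=\operatorname{Min}L(u)$.

**Proof.** By the gradient inequality, the graph of $Y+P$ lies in the graph of $L+P$, which is a closed cone. Lemma 5.1 and inclusion (18) of Ref. 1 give $L(u)\subset DY(u)$. Hence,
$$L(u)+P\subset DY(u)+P\subset D(Y+P)(u)\subset L(u)+P,$$
and both assertions follow. □

For the rest of this section, let $p=2$. For $u$ near $0$, let $x^i(u)$ be the minimizer of $f_i$ on $X(u)$. The nadir point is
$$\nu(u)=\big(f_1(x^2(u)),\,f_2(x^1(u))\big).$$
Let $(x,\lambda)$ and $(x',\lambda')$ be Kuhn–Tucker pairs for $f_i$ at $u$ and $u'$. Adding the strong convexity inequalities of the two Lagrangians and using complementarity, we get
$$\sigma_i|x-x'|^2\le\langle\lambda-\lambda',u'-u\rangle\le|\lambda-\lambda'|\,|u-u'|,\tag{2}$$
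where $\sigma_i$ is the least eigenvalue of $\nabla^2f_i$. The Slater condition bounds the multipliers locally. So $x^i$ and $\nu$ are Hölder continuous of order $1/2$ near $0$.

The boundary of the convex set $Y(u)+P$ consists of a vertical ray, the arc $W(u)$ from $f(x^1(u))$ to $f(x^2(u))$, and a horizontal ray. It is the zero set in $y$ of
$$\chi(u,y)=\min\{t\mid y+(t,t)\in Y(u)+P\}.$$
For $u$ near $0$, the function $\chi$ is finite and jointly convex, hence locally Lipschitz.

**Lemma 2.2.** Let $0<\alpha\le1$. In $\mathcal Q_2$, the map $W$ is Hölder continuous of order $\alpha$ near $0$ if and only if $\nu$ is. In particular, $W$ is always Hölder continuous of order $1/2$ near $0$.

**Proof.** Necessity follows from $\nu_i(u)=\max\{y_i\mid y\in W(u)\}$. Conversely, $W(u)$ consists of the points $(t,0)+\chi(u,(t,0))(1,1)$ with
$$\min_{X(u)}f_1-\nu_2(u)\le t\le\nu_1(u)-\min_{X(u)}f_2.$$
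The two minima are finite convex functions of $u$ near $0$, hence locally Lipschitz. □

Suppose now that $0$ minimizes $f_1$ on $X(0)$. The multiplier set
$$\Lambda=\{\lambda\in R^J_+\mid c_1+G^T\lambda=0\}$$
is a nonempty polytope. Let $K(u)$ and $\Lambda(u)\subset\Lambda$ be the primal and dual solution sets of the linear program $\min\{\langle c_1,x\rangle\mid Gx\le u_J\}$. Put
$$H(\lambda)=\nabla^2f_1+\sum_{j\in J}\lambda_j\nabla^2g_j.$$
For $\lambda\in\Lambda(u)$, let $\xi(\lambda,u)$ minimize $\langle x,H(\lambda)x\rangle$ on $K(u)$. Given $\lambda\in\Lambda$, we have $\lambda\in\Lambda(u)$ and $\xi=\xi(\lambda,u)$ exactly when, for some $\eta$,
$$\begin{gathered}H(\lambda)\xi+G^T\eta=0,\qquad G\xi\le u_J,\qquad G_j\xi=u_j\ \text{ if }\lambda_j>0,\\ \eta_j\ge0\ \text{ and }\ \eta_j(G_j\xi-u_j)=0\ \text{ if }\lambda_j=0.\end{gathered}\tag{3}$$

The next lemma belongs to the known sensitivity theory for nonunique multipliers; see Kyparisis (Ref. 14) and Ralph and Dempe (Ref. 15). We include a proof for quadratic data.

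**Lemma 2.3.** Suppose that $x^1(0)=0$. If $h_k\downarrow0$ and $u^k\to u$, then $x^1(h_ku^k)/h_k$ is bounded. The limits of convergent sequences of this form are exactly the vectors $\xi(\lambda,u)$, $\lambda\in\Lambda(u)$.

**Proof.** Write $x_k=x^1(h_ku^k)$, so that $x_k\to0$. Along a subsequence, the multipliers $\lambda^k$ have a fixed support $S\subset J$ and converge to some $\lambda\in\Lambda$. Stationarity reads
$$H(\lambda^k)x_k+G^T(\lambda^k-\lambda)=0.$$
The vector $\lambda^k-\lambda$ lies in the polyhedral cone of those $\eta$ that vanish outside $S$ and have $\eta_j\ge0$ whenever $\lambda_j=0$. By Hoffman's error bound, this cone contains $\eta^k$ with
$$H(\lambda^k)x_k+G^T\eta^k=0,\qquad|\eta^k|\le C|x_k|.$$
For $j\in S$, we have $G_jx_k=h_ku_j^k+O(|x_k|^2)$. Taking the inner product with $x_k$ therefore gives
$$|x_k|^2\le C'|x_k|(h_k+|x_k|^2).$$
Hence $x_k=O(h_k)$, and every cluster point of $(x_k,\eta^k)/h_k$ satisfies (3). This argument applies to every subsequence.

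Conversely, let $\lambda\in\Lambda$ and $(\xi,\eta)$ satisfy (3). For small $h>0$, put
$$\lambda^h=\lambda+h\eta\ge0,\qquad x_h=-hH(\lambda^h)^{-1}G^T\eta=h\xi+O(h^2).$$
Let $u^h_j=g_j(x_h)/h$ if $j\in J$ and $\lambda_j^h>0$, and let $u_j^h=\max\{g_j(x_h)/h,u_j\}$ otherwise. Then $u^h\to u$, and $(x_h,\lambda^h)$ is a Kuhn–Tucker pair at $hu^h$. □

Still assuming $x^1(0)=0$, define
$$y^0(u)=\Big(\min_{K(u)}\langle c_1,\cdot\rangle,\ \min_{K(u)}\langle c_2,\cdot\rangle\Big),\qquad \gamma_1(u)=\max_{\lambda\in\Lambda(u)}\langle c_2,\xi(\lambda,u)\rangle-y_2^0(u).\tag{4}$$
These are finite, since Definition 2.1(iii) makes $\langle\mu,\cdot\rangle$ bounded below on $L(u)$. Let $S_1(u)$ be the vertical segment from $y^0(u)$ to $y^0(u)+(0,\gamma_1(u))$. If $x^1(0)\ne0$, put $S_1(u)=\varnothing$ and $\gamma_1(u)=0$. Define the horizontal segment $S_2(u)$ and its length $\gamma_2(u)$ by exchanging the objectives.

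**Proposition 2.1.** In $\mathcal Q_2$,
$$DW(u)=\operatorname{Min}L(u)\cup S_1(u)\cup S_2(u).$$

**Proof.** Since $\chi$ is convex and locally Lipschitz, $\chi(hu',hy')/h$ tends to the directional derivative $\chi'(u,y)$ as $h\downarrow0$ and $(u',y')\to(u,y)$. By Lemma 2.1,
$$\chi'(u,y)=\min\{t\mid y+(t,t)\in L(u)+P\}.$$
So $DW(u)$ lies in the boundary of $L(u)+P$. This boundary consists of $\operatorname{Min}L(u)$, which lies in $DW(u)$ by (1), and at most one vertical and one horizontal ray.

By symmetry, it suffices to treat the vertical ray. By linear programming duality, it is present exactly when $x^1(0)=0$, and it then starts at $y^0(u)$. Since $y_2\le\nu_2$ on $W$, Lemma 2.3 shows that $DW(u)$ meets the ray only within $S_1(u)$.

For the converse, use Lemma 2.3 to choose $h_k$ and $u^k$ such that the left endpoints of the arcs $W(h_ku^k)/h_k$ converge to the top of $S_1(u)$. Since $\chi'(u,y^0(u))=0$, these arcs also contain points $y^k\le y^0(u)+o(1)$. On the subarc from the left endpoint to $y^k$, the first coordinate tends uniformly to $y_1^0(u)$. For large $k$, the second coordinate takes any prescribed value strictly between $y_2^0(u)$ and $y_2^0(u)+\gamma_1(u)$. Thus $S_1(u)\subset DW(u)$. □

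**Definition 2.2.** For a problem in $\mathcal Q_2$, the *gap* in direction $u$ is $\gamma(u)=\gamma_1(u)+\gamma_2(u)$. It is the length of $DW(u)\setminus\operatorname{Min}DY(u)$, and it vanishes exactly when (1) is an equality.

**Example 2.1.** Let $f_1=-s+s^2+(z-s)^2$ and $f_2=f_1+z$, subject to $-1\le s\le0$ and $0\le z\le1$. Let $u$ relax $s\le0$ at unit rate. Then $\operatorname{Min}DY(u)=\{(-1,-1)\}$ and $DW(u)=\{-1\}\times[-1,0]$, so that $\gamma(u)=1$.

**Corollary 2.1.** Suppose that a rational problem in $\mathcal Q_2$ has affine constraints, or that $G$ has independent rows. Then, for rational $u$ and $y$, one can compute $\gamma(u)$ and test $y\in DW(u)$ in polynomial time.

**Proof.** In either case, $H$ is constant on $\Lambda$. Only linear programs and at most two convex quadratic programs have to be solved, and this takes polynomial time (Ref. 16). □

## 3. Complexity of the Converse Inclusion

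The class $\exists\mathbb R$ consists of the decision problems that reduce in polynomial time to the truth of an existential sentence over the reals with integer coefficients. Their complements form $\forall\mathbb R$. One has $\mathrm{NP}\subset\exists\mathbb R\subset\mathrm{PSPACE}$ (Ref. 17).

All inputs are rational and written in binary. Membership in $\mathcal Q_p$ can be checked by linear algebra and linear programming. Indeed, the Slater condition means that $Gx<0$ is solvable, the recession cone of $X(0)$ is polyhedral, and the optimality condition in (iii) is a linear Kuhn–Tucker system.

Our starting point is the following problem.

**(Z)** Given a polynomial map $q:R^N\to R^l$ of degree at most two, does $q$ vanish somewhere on $I^N$?

It is $\exists\mathbb R$-complete. This follows by an affine change of variables from the completeness of systems of equations $x=1$, $x+y=z$, $xy=1$ with variables in $[1/2,2]$ (Ref. 18). We also need a standard fact; compare Refs. 11 and 17.

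**Lemma 3.1.** Let $\Psi(t)$ be an existential formula with one free variable and integer polynomials of degree at most four. One can compute an integer $T$, polynomially bounded in the length of $\Psi$, such that the truth value of $\Psi(t)$ is constant for $0<t\le2^{-2^T}$.

**Proof.** Eliminating one block of quantifiers gives an equivalent formula in univariate integer polynomials whose coefficients have singly exponential bit length (Ref. 19, Theorem 14.16). Apply Cauchy's lower bound to their nonzero roots. □

The idea of the reduction is to store the unknowns of a polynomial system in the multiplier $\lambda$ of (4). The quadratic program defining $\xi(\lambda,u)$ will then test the system.

Let $r(v,w)=Av+q(w)$, where $v\in R^k$, $w\in R^N$, and $q:R^N\to R^l$ has degree at most two. We allow $k=0$. Write
$$q(w)=q(0)+R(w)w,\qquad R(w)=R_0+\sum_iw_iR_i.$$
Introduce variables $\zeta=(s,a,b)$, with $s=(s_0,s')\in R\times R^k$, $a\in R^N$, and $b\in R^l$. Define the quadratic form
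$$B(w;\zeta)=\varepsilon s_0\langle w,a\rangle+\varepsilon\big\langle b,\ \varepsilon As'+\varepsilon s_0q(0)+R(w)a\big\rangle=B_0(\zeta)+\sum_{i=1}^Nw_iB_i(\zeta).\tag{5}$$
Let $\delta=1/(2N+2)$ and $\Omega=\{w\mid\sum_i|w_i|\le N\}\supset I^N$. Choose $\varepsilon>0$ so that
$$\|\nabla^2B_i\|\le\delta\quad(0\le i\le N),\qquad\varepsilon\|R(w)\|\le1/2\quad(w\in\Omega).\tag{6}$$
For rational data, sums of absolute values of the coefficients give such an $\varepsilon$ of polynomial bit length. Given $\kappa>0$, put
$$\psi(\zeta)=\frac{a_1}{\varepsilon}-\Big(\frac1\varepsilon+\frac{2\kappa}{\varepsilon^2}\Big)\sum_jb_j,\qquad \Phi_w(\zeta,z)=\tfrac12|\zeta|^2-B(w;\zeta)+\tfrac12(z-\psi(\zeta))^2.$$
By (6), $\Phi_w$ is positive definite for $w\in\Omega$.

**Lemma 3.2.** For $w\in\Omega$, let $z(v,w)$ be the last coordinate of the minimizer of $\Phi_w$ subject to $s=(1,v)$, $b\ge0$, and $z\ge0$. Then
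$$z(v,w)\le\big(w_1-\kappa|r(v,w)_+|\big)_+,$$
with equality if $r(v,w)\le0$.

**Proof.** Without the constraint $z\ge0$, the minimizer is $(\zeta^*,\psi(\zeta^*))$, where $\zeta^*=(s,a,b)$ minimizes $\frac12|\zeta|^2-B(w;\zeta)$ under the remaining constraints. By strict convexity, $z(v,w)=\psi(\zeta^*)_+$.

With $R=R(w)$ and $r=r(v,w)$, the optimality conditions for $\zeta^*$ give
$$a=\varepsilon w+\varepsilon R^Tb,\qquad b=(\varepsilon^2r+\varepsilon^2RR^Tb)_+.$$
By (6),
$$|a-\varepsilon w|\le|b|/2,\qquad|b-\varepsilon^2r_+|\le|b|/4.$$
If $r\le0$, then $b=0$ and $\psi(\zeta^*)=w_1$. In general, $\varepsilon^2|r_+|\le2|b|$ and $\sum_jb_j\ge|b|$. Therefore,
$$\psi(\zeta^*)\le w_1-2\kappa|b|/\varepsilon^2\le w_1-\kappa|r_+|.\qquad\square$$

**Proposition 3.1.** Given $r(v,w)=Av+q(w)$ and $\kappa>0$, there is a problem in $\mathcal Q_2$ with the following properties for the directions $u(v)=(1,v,0,\dots,0)$. We have $y^0(u(v))=(-1-\sum_jv_j,\,0)$, $S_2(u(v))=\varnothing$, and
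$$\max\big(\{0\}\cup\{w_1\mid w\in I^N,\ r(v,w)=0\}\big)\le\gamma(u(v))\le\max_{w\in I^N}\big(w_1-\kappa|r(v,w)|\big)_+.\tag{7}$$
For rational data, the problem can be constructed in polynomial time.

**Proof.** Apply the preceding construction to $(r,-r)$, whose positive part has norm $|r|$. Take variables $x=(\zeta,z,\tau)$, with $\tau\in R^N$, and objectives
$$\begin{aligned}f_1&=-\sum_{j=0}^ks_j+\sum_{i=1}^N\big(\tau_i+\tfrac12\tau_i^2\big)+\tfrac12(1-N\delta)|\zeta|^2-B_0(\zeta)+\tfrac12(z-\psi(\zeta))^2,\\ f_2&=z-\tau_1+\tfrac12|x|^2.\end{aligned}$$
The constraints, in order, are $s\le0$, $-b\le0$, $-z\le0$, $|x|^2-1\le0$, and
$$g_i^\pm(x)=\tfrac12\delta|\zeta|^2\mp B_i(\zeta)-\tau_i\le0,\qquad i=1,\dots,N.\tag{8}$$

The convexity requirements follow from (6). A small step from $0$ with $s<0$, $b>0$, $z>0$, and $\tau>0$ gives a Slater point. On $X(0)$, we have $s\le0$, $z\ge0$, and $\tau\ge0$. So $0$ minimizes both $f_1$ and $2f_1+f_2$, and the problem lies in $\mathcal Q_2$. Increasing $\tau_1$ shows that $0$ does not minimize $f_2$; hence $S_2=\varnothing$.

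In $\Lambda$, the multipliers of $s\le0$ equal one. Those of (8) are $\lambda_i^\pm=(1\pm w_i)/2$, with $w\in I^N$ arbitrary, and all others vanish. Moreover,
$$K(u(v))=\{x\mid s=(1,v),\ b\ge0,\ z\ge0,\ \tau=0\},\qquad\Lambda(u(v))=\Lambda.$$
This gives the stated $y^0$. Finally,
$$\tfrac12\langle x,H(\lambda)x\rangle=\Phi_w(\zeta,z)+\tfrac12|\tau|^2.$$
By (4), $\gamma(u(v))=\max_{w\in I^N}z(v,w)$, and Lemma 3.2 yields (7). □

**Theorem 3.1.** Let the input be a rational problem in $\mathcal Q_2$ and rational vectors $u$ and $y$.

(i) Deciding whether $y\in DW(u)$ is $\exists\mathbb R$-complete.

(ii) Deciding whether $DW(u)=\operatorname{Min}DY(u)$ is $\forall\mathbb R$-complete.

(iii) Distinguishing $\gamma(u)=1$ from $\gamma(u)=0$ is NP-hard.

The hardness assertions hold with $u$ the first unit vector.

**Proof.** Linear programming tests $y\in\operatorname{Min}L(u)$, decides which of the two segments are present, and computes their initial points. For rational $t$, the statements $\gamma_i(u)\ge t$ and $\gamma_i(u)>0$ are existential sentences, by (3) and (4). So the problems in (i) and (ii) belong to the stated classes.

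For hardness, we use Proposition 3.1 with $k=0$. Let $q(w')=0$ be an instance of (Z).

(i) Take $r(w_1,w')=(w_1-1,q(w'))$ and $\kappa=4$. If $q$ has a zero in the cube, (7) gives $\gamma(u)=1$. Otherwise, it gives $\gamma(u)<1$. Thus $(-1,1)\in DW(u)$ exactly when the instance is solvable.

(ii) By Lemma 3.1, we can compute a polynomially bounded $T$ such that either $q$ has a zero in the cube or $|q|\ge2^{-2^T}$ on the whole cube. Add variables $t_0,\dots,t_T\in I$, with $t_T$ playing the role of $w_1$. Take
$$r=\big(q(w'),\ t_0-\tfrac12,\ t_1-t_0^2,\ \dots,\ t_T-t_{T-1}^2\big),\qquad\kappa=2^{T+1}.$$
If $q$ has a zero, (7) gives $\gamma(u)\ge2^{-2^T}>0$. At every point of the cube, induction gives
$$|t_i-2^{-2^i}|\le(2^{i+1}-1)|r|.$$
If $q$ has no zero, then $|r|\ge2^{-2^T}$, and so $t_T\le\kappa|r|$. By (7), $\gamma(u)=0$.

(iii) Encode a 3SAT formula as follows. For each Boolean variable, take the equation $(w_i')^2=1$, and represent its literals by $\pm w_i'$. For each clause, require the sum of its three literals to equal $1+2t$, with a new variable $t\in I$. A satisfying assignment gives a zero of the resulting map $q$.

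If $|q|<1/4$ at a point of the cube, every $w_i'$ is within $1/4$ of $\pm1$. After rounding, every clause sum exceeds $-2$, so every clause is satisfied. An unsatisfiable formula therefore has $|q|\ge1/4$ on the cube. The construction in (i) gives $\gamma(u)=1$ in the satisfiable case and $\gamma(u)=0$ otherwise. □

By (iii), no polynomial-time algorithm approximates the gap within any multiplicative factor, unless P = NP.

## 4. Complexity of Lipschitz Continuity

The second question is equally hard, even for problems in which the first has an affirmative answer.

**Theorem 4.1.** For rational problems in $\mathcal Q_2$, deciding whether $W$ is Lipschitz continuous near $0$ is $\forall\mathbb R$-complete. Hardness holds for a family of problems with both of the following properties:

(a) the inclusion (1) is an equality in every direction;

(b) either $W$ is Lipschitz near $0$, or it is not Hölder continuous of any order greater than $1/2$ on any neighborhood of $0$.

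By Lemma 2.2, the exponent $1/2$ in (b) cannot be lowered.

**Proof.** *Step 1: Membership.* Let $\Psi(t)$ state that there are $u,u'$ of norm less than $t$, with Kuhn–Tucker pairs for both objectives at both parameters, such that
$$t^2|\nu(u)-\nu(u')|^2>|u-u'|^2.$$
Taking the nadir values as additional variables makes this an existential formula of degree four. By Lemma 2.2, $W$ fails to be Lipschitz near $0$ exactly when $\Psi(t)$ holds for all small $t>0$. By Lemma 3.1, this is equivalent to $\Psi(2^{-2^T})$. That number is defined by $T$ squarings, so the failure of Lipschitz continuity is in $\exists\mathbb R$.

*Step 2: Construction.* Take an instance $q$ of (Z). After adding a variable and an equation, we may assume that $q_1(w)=w_1$ and that $w_1$ occurs in no other component. Define $R(w)$ as before. Use variables
$$\zeta=(s,a,b,d)\in R\times R^N\times R^l\times R^l.$$
For $\bar w=(w,\omega)\in R^{N+1}$, put
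$$B(\bar w;\zeta)=\varepsilon s\langle w,a\rangle+\varepsilon\langle b,\varepsilon sq(0)+R(w)a\rangle+\varepsilon\omega\langle b,d\rangle=B_0+\sum_{i=1}^{N+1}\bar w_iB_i.$$
Let $\delta=1/(2N+4)$. Choose a rational $\varepsilon\in(0,1/2]$ of polynomial bit length such that $\|\nabla^2B_i\|\le\delta$ for all $i$ and, on $I^N$,
$$\varepsilon\|R(w)\|\le\tfrac12,\qquad2\varepsilon^2|q(w)|\sum_{i=1}^N\|R_i\|\le\tfrac12.\tag{9}$$
With $x=(\zeta,\tau)$ and $\tau\in R^{N+1}$, define
$$\begin{aligned}f_1&=-s+\sum_i\big(\tau_i+\tfrac12\tau_i^2\big)+\tfrac12\big(1-(N+1)\delta\big)|\zeta|^2-B_0(\zeta),\\ f_2&=s-\sum_i\tau_i+\tfrac12\big(|x|^2+sd_1\big).\end{aligned}$$
The constraints are $s\le0$, $|x|^2\le N+4$, and (8) for $i=1,\dots,N+1$.

The unconstrained minimizer of $f_2$ has $s=-4/3$, $d_1=2/3$, all $\tau_i=1$, and all other coordinates zero. It is a Slater point, so $\nu_1$ is constant near $0$. Since $c_2=-c_1$, the origin minimizes $f_1+f_2$, and the problem belongs to $\mathcal Q_2$. Also, $S_2=\varnothing$ and $\langle c_2,\cdot\rangle$ is constant on $K(u)$, which proves (a). It remains to study $\nu_2(u)=f_2(x^1(u))$.

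For small $u$, the point $x=x^1(u)$ is small and the ball constraint is inactive. Let $\lambda_0$ and $u_0$ be the multiplier and the right-hand side of the constraint on $s$. Put
$$\bar w_i=\lambda_i^+-\lambda_i^-,\qquad\theta=1+\delta\sum_i\tau_i,\qquad\tilde\zeta=(a,b,d).$$
The stationarity conditions are
$$\lambda_i^\pm=\tfrac12(1+\tau_i\pm\bar w_i),\qquad\lambda_0=1-\theta s+\partial_sB(\bar w;\zeta),\qquad\theta\tilde\zeta=\nabla_{\tilde\zeta}B(\bar w;\zeta).\tag{10}$$
As $u\to0$, the pair $(\theta,\bar w)$ approaches the compact set $\{1\}\times I^{N+1}$, and $\lambda_0\to1$. In particular, $s=u_0$.

On that compact set, $\|\nabla^2B(\bar w;\cdot)\|\le1/2$. So, near it, the last equation in (10) determines $\zeta=s\hat\zeta(\theta,\bar w)$, with $\hat\zeta$ continuous. For $\theta=1$ and $\bar w\in I^{N+1}$, the solution is
$$a=\varepsilon sw+\varepsilon R^Tb,\qquad d=\varepsilon\omega b,\qquad b=\varepsilon^2sZ^{-1}q(w),\tag{11}$$
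where $Z=(1-\varepsilon^2\omega^2)\,\mathrm{Id}-\varepsilon^2RR^T$ has eigenvalues in $[1/2,1]$.

*Step 3: The solvable case.* Let $q(w^*)=0$, with $w^*\in I^N$. Replace the first coordinate of $w^*$ by $\sigma\in(0,1)$. The resulting point $w$ has $q(w)=(\sigma,0,\dots,0)$.

Fix a small $s>0$. Let $x$ and $x'$ be given by $\tau=0$ and (11), with $\omega=1$ and $\omega=-1$, respectively. They differ only in the sign of $d$, and
$$b_1\ge\varepsilon^2s\sigma,\qquad|b|\le2\varepsilon^2s\sigma.$$
Choose $u$ and $u'$ so that all constraints other than the ball constraint are active at $x$ and $x'$, respectively, and leave the ball unperturbed. Both parameters are $O(s)$, uniformly in $\sigma$. The multipliers in (10) are nonnegative, so $x=x^1(u)$ and $x'=x^1(u')$.

The only term of the constraints that depends on the sign of $d$ is $B_{N+1}=\varepsilon\langle b,d\rangle$. Hence,
$$|u-u'|\le Cs^2\sigma^2,\qquad\nu_2(u)-\nu_2(u')=\varepsilon sb_1\ge\varepsilon^3s^2\sigma.$$
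Let $\sigma\downarrow0$, with $s$ fixed but arbitrarily small. This excludes every Hölder order greater than $1/2$ on every neighborhood of $0$.

*Step 4: The unsolvable case.* Suppose that $q$ has no zero in $I^N$. We claim that there is $c>0$ such that, for all small $u$,
$$\Big|\sum_{i=1}^{N+1}\alpha_i\nabla_{\tilde\zeta}B_i(\zeta)\Big|\ge c|s|\,|\alpha|\qquad\text{for all }\alpha\in R^{N+1}.\tag{12}$$
By homogeneity, continuity, and compactness, it suffices to prove that these gradients are independent when $s=\theta=1$ and $\bar w\in I^{N+1}$.

In that case, (11) gives $0<|b|\le2\varepsilon^2|q(w)|$. Suppose that the sum in (12) vanishes. Its $d$-component is $\varepsilon\alpha_{N+1}b$, so $\alpha_{N+1}=0$. Its $a$-component is
$$\varepsilon\Big((\alpha_1,\dots,\alpha_N)+\sum_{i=1}^N\alpha_iR_i^Tb\Big),$$
so (9) forces $\alpha=0$. This proves (12).

Now take two small parameters $u,u'$, with Kuhn–Tucker pairs $(x,\lambda)$ and $(x',\lambda')$ labeled so that $|s|\ge|s'|$. Subtracting the last equations in (10), we obtain
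$$\sum_i(\bar w_i-\bar w_i')\nabla_{\tilde\zeta}B_i(\zeta)=\theta\tilde\zeta-\theta'\tilde\zeta'-\nabla_{\tilde\zeta}B(\bar w';\zeta-\zeta')=O(|x-x'|).$$
By (12) and the other equations in (10), $|s|\,|\lambda-\lambda'|\le C|x-x'|$. Combining this with (2) gives
$$|s|\,|x-x'|\le C'|u-u'|.$$
Since $|\zeta|+|\zeta'|=O(|s|)$, every quadratic form in $\zeta$ is a Lipschitz function of $u$ near $0$.

At least one constraint in each pair (8) is active, because $\lambda_i^++\lambda_i^->0$. Therefore,
$$\tau_i=\max_\pm\big(\tfrac12\delta|\zeta|^2\mp B_i(\zeta)-u_i^\pm\big)$$
is Lipschitz in $u$, as is $s=u_0$. It follows that $\nu_2$ is Lipschitz near $0$, and so is $W$ by Lemma 2.2. □

## 5. Possible Forms of the Gap

In this section, real coefficients are allowed. The graph of $\operatorname{Min}DY$ is a finite union of polyhedra, by Lemma 2.1. We show that the remainder of $DW$ has no comparable structure.

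**Lemma 5.1.** Let $S\subset I^j$ be a nonempty compact semialgebraic set. There exist $N\ge j$, a polynomial map $q$ of degree at most two on $R^N$, and $C>0$ such that
$$\pi\{w\in I^N\mid q(w)=0\}=S,\qquad\operatorname{dist}(\pi w,S)\le C|q(w)|\quad(w\in I^N),$$
where $\pi$ is the projection onto the first $j$ coordinates.

**Proof.** The set $S$ is a finite union of sets defined by nonstrict polynomial inequalities (Ref. 20, Theorem 2.7.2). Squared slack variables make each of them the projection of a compact real algebraic set.

We use the following consequence of resolution of singularities (Ref. 21). For a compact real algebraic set $V_0$, there is a regular map from a compact nonsingular real algebraic set into $V_0$ whose image contains all points outside an algebraic subset of smaller dimension. By induction on dimension, $S$ is a finite union of regular images of compact nonsingular algebraic sets.

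Replace these sets by the graphs of the maps, pad them with zero coordinates, and separate them by an additional constant coordinate. After rescaling the auxiliary coordinates, we have $S=\pi V$. Here, $V$ is a finite disjoint union of compact nonsingular algebraic sets in a cube $I^{N'}$.

Let $h$ be a finite system of generators of the ideal of $V$. At each point of $V$, the rank of $\nabla h$ equals the local codimension of $V$. The implicit function theorem and compactness give $\operatorname{dist}(x,V)\le C|h(x)|$ on $I^{N'}$.

Finally, introduce a variable in $I$ for each monomial of degree between $2$ and $\deg h$, with an equation expressing it as a product of two earlier variables. Let $q$ consist of these equations and of $h$, written as an affine function of all the variables. The zeros of $q$ in the cube project onto $V$. By induction on degree, each new variable differs from its monomial by $O(|q|)$ on the cube. Hence $|h|=O(|q|)$ there. □

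**Theorem 5.1.** For a continuous function $\varphi:I^k\to R_+$, the following are equivalent:

(i) there are a problem in $\mathcal Q_2$ and an affine map $u(\cdot)$ such that $\gamma(u(v))=\varphi(v)$ for all $v\in I^k$;

(ii) $\varphi$ is semialgebraic and Lipschitz.

**Proof.** Assume (ii). Multiplying $f_2$ by a positive constant rescales the gap in Proposition 3.1, so we may suppose that $\varphi\le1$. Apply Lemma 5.1 to $S=\{(\varphi(v),v)\mid v\in I^k\}$, and put
$$r(v,w)=\big(q(w),\ (w_2,\dots,w_{k+1})-v\big).$$
For $v\in I^k$, the left-hand side of (7) equals $\varphi(v)$.

Given $w\in I^N$, some point $(\varphi(v'),v')$ is within $C|r|$ of $\pi w$. Then $|v'-v|\le(C+1)|r|$. If $M$ is a Lipschitz constant for $\varphi$, we get
$$w_1\le\varphi(v)+\big(C+M(C+1)\big)|r|.$$
With $\kappa=C+M(C+1)$, the right-hand side of (7) is also $\varphi(v)$. This proves (i).

Assume (i). By (3), (4), and the Tarski–Seidenberg theorem, $\varphi$ is semialgebraic. To prove that it is Lipschitz, consider $\gamma_1$ when $x^1(0)=0$. By Hoffman's bound, $K(u)$ is Lipschitz in $u$. Hence $y^0$ is Lipschitz, and $\xi(\lambda,\cdot)$ is continuous on the convex set $\{u\mid\lambda\in\Lambda(u)\}$.

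By (3), each value of $\xi(\lambda,\cdot)$ is given by one of the finitely many linear maps
$$u\mapsto H^{-1}G_S^T(G_SH^{-1}G_S^T)^{-1}u_S.$$
Here, $H=H(\lambda)$ and $S\subset J$ indexes independent rows, with the empty set giving the zero map. These maps are bounded uniformly in $\lambda\in\Lambda$. So the maps $\xi(\lambda,\cdot)$ have a common Lipschitz constant.

The space of directions is partitioned into finitely many convex sets on which $\Lambda(u)$ is constant, and $\gamma_1$ is Lipschitz on each of them. The same reasoning applies to $\gamma_2$. Thus, every segment in $I^k$ splits into finitely many intervals on which $\varphi$ is Lipschitz, with a constant independent of the segment. Since $\varphi$ is continuous, it is Lipschitz. □

**Corollary 5.1.** For every nonempty compact semialgebraic set $S\subset I^k$, there are a problem in $\mathcal Q_2$ and affine maps $u(\cdot)$, $y(\cdot)$ such that
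$$S=\{v\in I^k\mid y(v)\in DW(u(v))\}.$$

**Proof.** Apply the construction above to $\varphi(v)=(1-\operatorname{dist}(v,S))_+$, and take $y(v)=(-1-\sum_jv_j,\,1)$. □

## 6. Problems with Bound Constraints

By Corollary 2.1, the hardness in Theorem 3.1 requires nonlinear constraints with dependent gradients. When there are more objectives, their weights can take over the role of the multipliers.

Let $\Phi_1,\dots,\Phi_{p-1}$ be positive definite quadratic forms in $x$. Call the first coordinate $s$ and the last one $z$. Let $S$ be a set of coordinates containing $z$ but not $s$. Consider
$$f_i=-s+\Phi_i\quad(i<p),\qquad f_p=f_1+z,\tag{13}$$
subject to $-1\le s\le0$, $0\le x_j\le1$ for $j\in S$, and $-1\le x_j\le1$ otherwise. This problem lies in $\mathcal Q_p$. Let $u$ be the unit vector that relaxes $s\le0$.

For $\mu$ in the unit simplex of $R^{p-1}$, let $z(\mu)$ be the last coordinate of the minimizer of $\sum_i\mu_i\Phi_i$ on
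$$K=\{x\mid s=1,\ x_j\ge0\text{ for }j\in S\}.$$
Put $\bar\gamma=\max_\mu z(\mu)$ and $y^0=(-1,\dots,-1)$, and let $e^p$ be the last unit vector of $R^p$.

**Lemma 6.1.** For problem (13),
$$\operatorname{Min}DY(u)=\{y^0\},\qquad DW(u)=\{y^0+te^p\mid0\le t\le\bar\gamma\}.$$

**Proof.** The first formula follows from Lemma 2.1. Let $h>0$ be small and $u'$ be near $u$. By strict convexity, the minimal solutions at $hu'$ are exactly the minimizers of the convex combinations of the objectives. Each combination has the form
$$-s+\theta z+\sum_{i<p}\mu_i\Phi_i,$$
with $\mu$ in the simplex and $0\le\theta\le1$.

Consider the feasible point at which the perturbed bounds indexed by $J$ are tight and the other coordinates vanish. It minimizes the linear part and has norm $O(h)$. Comparison with it shows that the minimizer $x$ is $O(h)$, uniformly in the weights. So the upper bound $s\le hu_0'$ is active, and
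$$f(x)/h=u_0'y^0+(z/h)e^p+O(h).$$

As $u'\to u$, the lower bound on $z/h$ tends to zero. For fixed $\mu$, the optimal $z$ is nonincreasing in $\theta$. For $\theta=0$, the point $x/h$ minimizes $\sum_i\mu_i\Phi_i$ on a translate of $K$, and the translation tends to zero. This minimizer is jointly continuous in $\mu$ and the translation. Hence all cluster values of $z/h$ lie in $[0,\bar\gamma]$.

Conversely, let $u'=u$. The weights $(\mu,0)$ give $z/h=z(\mu)$, and the weight $e^p$ gives $z=0$ for small $h$. Since the minimizer is continuous in the weights, $z/h$ takes every value in $[0,\bar\gamma]$. □

Part (ii) of the next theorem uses two known devices. One stores a truth assignment in the digits of a single parameter, as in Ref. 13. The other simulates a circuit by squared residuals with geometrically decreasing weights, as in Fearnley *et al.* (Ref. 22).

**Theorem 6.1.** Consider rational problems in $\mathcal Q_p$ whose only constraints are lower and upper bounds on the variables.

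(i) If $p$ is part of the input, deciding $y\in DW(u)$ is $\exists\mathbb R$-hard, and deciding equality in (1) for a given $u$ is $\forall\mathbb R$-hard.

(ii) For $p=3$, these problems are NP-hard and coNP-hard, respectively.

**Proof.** (i) Take $r$ and $\kappa$ as in Proposition 3.1, with $k=0$. Let $\tilde r$ consist of $r$, $-r$, and the functions $\pm w_i-1$. Let $M$ be a Lipschitz constant for $r$ on $\Omega$, of polynomial bit length.

If $\hat w$ is the point of $I^N$ nearest to $w\in\Omega$, then
$$|w-\hat w|\le|\tilde r(w)_+|,\qquad|r(\hat w)|\le(1+M)|\tilde r(w)_+|.$$
With $\tilde\kappa=1+\kappa(1+M)$, it follows that
$$w_1-\tilde\kappa|\tilde r(w)_+|\le\hat w_1-\kappa|r(\hat w)|.$$

Construct the forms $\Phi_w$ of Lemma 3.2 for $\tilde r$ and $\tilde\kappa$. In (13), use those belonging to the $2N$ vertices of $\Omega$, and let $S$ consist of the coordinates $b$ and $z$. Since $\Phi_w$ is affine in $w$, the convex combinations of these forms are exactly the $\Phi_w$, $w\in\Omega$. By Lemma 3.2, $\bar\gamma$ satisfies both bounds in (7). The reductions of Theorem 3.1 now apply through Lemma 6.1.

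(ii) Take a 3SAT formula with $k$ variables and three distinct variables in each clause. For $w\in[0,1]$, put $t_1=w$ and
$$\beta_i=(3t_i-1)_+-(3t_i-2)_+,\qquad t_{i+1}=3t_i-2\beta_i,\qquad i=1,\dots,k.$$
Always $\beta\in[0,1]^k$, and $w=2\sum_i\sigma_i3^{-i}$ produces any prescribed $\beta=\sigma\in\{0,1\}^k$. Give the literals the values $\beta_i$ and $1-\beta_i$, and define
$$V(w)=\sum_i\big(\beta_i-(2\beta_i-1)_+\big)+\sum_{\text{clauses}}\big(1-\text{sum of the literals}\big)_+.$$
The terms of the first sum are $\min\{\beta_i,1-\beta_i\}$. If the formula is satisfiable, $V$ vanishes somewhere. Otherwise, rounding $\beta$ falsifies some clause. If $\rho$ is the sum of its literal values before rounding, then $V\ge\rho+(1-\rho)_+\ge1$.

The computation of $(2-4V(w))_+$ can be written as
$$b_0^*=w,\qquad b_j^*=\psi_j(1,b_0^*,\dots,b_{j-1}^*)_+,\qquad j=1,\dots,n,$$
with $\psi_n(1,b^*)=2-4V(w)$. Here, the $\psi_j$ are linear forms with integer coefficients bounded in absolute value by some integer $\alpha\ge1$. Both $n$ and $\log\alpha$ are polynomially bounded. Put $D=(n+2)\alpha$, $\varepsilon=D^{-2n-4}$, and
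$$E=\sum_{j=1}^n\varepsilon^j\big(b_j-\psi_j(s,b)\big)^2,\qquad\Phi_1=s^2+b_0^2+E,\qquad\Phi_2=s^2+(b_0-s)^2+E.$$
These forms are positive definite. Use them in (13), with $z=b_n$ and $S=\{b_1,\dots,b_n\}$.

The minimizer of $(1-w)\Phi_1+w\Phi_2$ on $K$ satisfies
$$b_0=w+e_0,\qquad b_j=(\psi_j(1,b)+e_j)_+,\qquad e_j=\sum_{i>j}\varepsilon^{i-j}\big(b_i-\psi_i(1,b)\big)\frac{\partial\psi_i}{\partial b_j}.$$
Let $M=\max\{1,|b_0|,\dots,|b_n|\}$. Then $|e_j|\le\varepsilon D^2M$, and induction gives
$$|b_j-b_j^*|\le\varepsilon D^{j+2}M,\qquad|b_j^*|\le D^j.$$
Hence $M\le D^n+M/2$, that is, $M\le2D^n$. Consequently,
$$|\psi_n(1,b)-\psi_n(1,b^*)|\le\varepsilon D^{n+2}M\le1.$$
Since $e_n=0$, we obtain $\bar\gamma\ge1$ for a satisfiable formula and $\bar\gamma=0$ for an unsatisfiable one. Lemma 6.1, with $y=y^0+e^3$, completes the proof. □

## 7. Conclusions

For the class $\mathcal Q_p$, membership in Tanino's estimate is decided by linear programming. With two objectives, deciding whether the estimate is exact in a given direction is already $\forall\mathbb R$-complete (Theorem 3.1), and so is deciding local Lipschitz continuity of the perturbation map (Theorem 4.1). The continuous functions that occur as the gap along an affine family indexed by a cube are exactly the nonnegative Lipschitz semialgebraic ones (Theorem 5.1). With bound constraints, the converse inclusion is tractable for two objectives and hard for three (Corollary 2.1 and Theorem 6.1).

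The hardness results are worst-case statements in which the number of variables grows. We have not determined the complexity of equality in all directions simultaneously, nor that of Lipschitz continuity when the number of nonlinear constraints is fixed.
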